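# Sharp Error Bounds for the Hybrid Classifier Based on Boxes and Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hybrid classifier of Anthony and Ratsaby, which gives each point of the unit cube the label of the nearest of several labeled boxes. We obtain a generalization error bound that implies theirs up to an absolute constant. It stays finite as the sample width tends to zero, and it also has smaller order for large widths and in the plane. Matching lower bounds determine the best possible bound for $B\ge3$ boxes in $n$ dimensions, up to absolute constants, for all sample sizes and all widths up to $B^{-1/n}/128$.

## 1 Introduction

Anthony and Ratsaby (2012a) classify a point of $[0,1]^n$ by comparing its distances to a union of positive boxes and a union of negative boxes. Their main theorem bounds the generalization error in terms of the sample size $m$, the number $B$ of boxes, the numbers of cutpoints, and the width $\gamma$ achieved on the sample. Our aim is to strengthen that theorem and to find out how far it can be strengthened.

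The answer is simplest when the cutpoints are unrestricted. Throughout, we write

$$\lambda(u)=\ln(2+u),\qquad N=\lceil 1/\gamma\rceil,\qquad R=\min\{N,\;N^n/B\},$$

with $R=\infty$ if $\gamma=0$. At confidence $1-\delta$, the best possible error term has order $\min\{1,(\Phi+\ln(1/\delta))/m\}$, where

$$\Phi=\begin{cases}B\,\lambda(\min\{m/B,\,R\})& n\le 2,\\ nB\,\lambda(\min\{m/n,\,R\})& n\ge 3.\end{cases}\tag{1}$$

The upper bound holds for all parameters. The lower bound holds when $B\ge3$, $\delta\le1/4$ and $N\ge128B^{1/n}$.

We begin with earlier work and the definition of the classifiers. We then prove the new bound (Theorem 4.8), which also takes account of the numbers of cutpoints. The matching lower bounds (Theorems 5.7 and 5.9) come last. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

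## 2 Earlier work on boxes and nearest neighbors

Boxes with sides at cutpoints arise in the logical analysis of numerical data (Boros et al. 1997), and classification by the nearest box appears in (Salzberg 1991). The bound of (Anthony and Ratsaby 2012a), restated as (2) below, is proved by rounding the cutpoints to a grid. Width-dependent bounds are also given in the journal version (Anthony and Ratsaby 2014) and, for several categories, in (Anthony and Ratsaby 2012b). Rounding all $2nB$ sides separately gives a complexity term of order $nB\ln N$ in place of $\Phi$.

A bound with no width can be obtained from general parameter counting (Goldberg and Jerrum 1995). This gives a term of order $nB\ln(mnB)$ and a VC dimension of $O(nB\ln(nB))$. Our results remove the $\ln n$ from the latter, and remove the whole logarithm when $n\le2$.

Lower bounds are known for related classes. Csikós, Mustafa, and Kupavskii (2019), building on (Pach and Tardos 2013) and (Kupavskii, Mustafa, and Pach 2016), shatter $\Omega(nB\ln B)$ points by unions of $B$ boxes or half-spaces when $n\ge4$. Anthony (2026) combines this with parameter counting to find the order of the VC dimension of Euclidean nearest-prototype rules for $n\ge4$. These results involve neither widths nor cutpoint budgets. We know of no earlier matching lower bound for the hybrid classifier.

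## 3 The hybrid classifier

### 3.1 Definition of the classifiers

Distances in $X=[0,1]^n$ are measured in the max-norm. A *box* is a product of $n$ nonempty open subintervals of $[0,1]$. Let $S_+$ and $S_-$ be disjoint, nonempty, finite unions of boxes. Boxes with the same label may overlap. Put

$$f_\pm(x)=\operatorname{dist}(x,S_\pm),\qquad f=\frac{f_--f_+}{2}.$$

The classifier is $\operatorname{sgn}(f)$, with labels $\pm1$ and $\operatorname{sgn}(0)=+1$.

The *cutpoints* in dimension $j$ are the endpoints, other than $0$ and $1$, of the $j$th factors of the boxes. For $\mathbf k=(K_1,\dots,K_n)\in\mathbb N^n$, let $F(\mathbf k,B)$ consist of the functions $f$ that use at most $B$ boxes and at most $K_j$ cutpoints in dimension $j$. No more than $2B$ cutpoints can be used in one dimension, so we always assume $1\le K_j\le2B$. We write $F(B)$ for the class with every $K_j=2B$, and we set

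$$K=\sum_{j=1}^nK_j,\qquad D=B\sum_{j=1}^n\ln(K_j+2).$$

Note that $n\le K\le2nB\le2D$.

### 3.2 Examples

Two situations show where rounding bounds are wasteful.

First, suppose the data lie very close to a face shared by a positive and a negative box. Only a tiny width is then available, and a bound containing $\ln(1/\gamma)$ can be vacuous even for two boxes. The quantity (1) stays bounded as $\gamma\to0$.

Second, fix $n$ and suppose that $B$ boxes of comparable size are spread over the cube, with a width proportional to $B^{-1/n}$. Rounding gives an error term of order $(B\ln B)/m$. Here $R$ is bounded, so (1) gives order $B/m$.

## 4 Predictive performance of the classifier

### 4.1 The probabilistic model

A sample $\mathbf z$ consists of $m$ independent examples $(x,y)$ drawn from a distribution $P$ on $X\times\{-1,1\}$. Let $\mathrm{er}_P(f)=P(\operatorname{sgn}f(x)\ne y)$. For $\gamma>0$, let $\mathrm{er}^\gamma_{\mathbf z}(f)$ be the proportion of the sample with $yf(x)<\gamma$. Let $\mathrm{er}^0_{\mathbf z}(f)$ be the proportion misclassified, so that $\mathrm{er}^0_{\mathbf z}\le\mathrm{er}^\gamma_{\mathbf z}$.

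Theorem 4.4 of (Anthony and Ratsaby 2012a) states that, with probability at least $1-\delta$, for all $\gamma\in(0,1)$, all $\mathbf k,B$ and all $f\in F(\mathbf k,B)$,

$$\mathrm{er}_P(f)\le2\,\mathrm{er}^\gamma_{\mathbf z}(f)+\frac8m\left(\ln\frac{12}{\gamma\delta}+K\ln\frac{24}{\gamma}+2B+2D\right).\tag{2}$$

Let $\Pi_F(m)$ be the largest number of labelings of $m$ points by the functions $\operatorname{sgn}(f)$, $f\in F$. We use two standard inequalities. The first is Chernoff's bound, and the second is Vapnik's relative deviation bound; see (Anthony and Shawe-Taylor 1993).

**Theorem 4.1** *Let $\epsilon>0$.*

*(a) The sample frequency of a fixed event $A$ is less than $P(A)-\sqrt{\epsilon P(A)}$ with probability at most $e^{-\epsilon m/2}$.*

*(b) The probability that some $f\in F$ has $\mathrm{er}^0_{\mathbf z}(f)<\mathrm{er}_P(f)-\sqrt{\epsilon\,\mathrm{er}_P(f)}$ is at most $4\Pi_F(2m)e^{-\epsilon m/4}$.*

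### 4.2 Covering the set of classifiers

We round to a grid, as Anthony and Ratsaby do. The saving comes from counting the unions themselves rather than lists of boxes.

**Lemma 4.2** *Consider a $\kappa_1\times\dots\times\kappa_n$ grid with $M$ cells, and let $B\le M$. The number of nonempty sets of cells that are unions of at most $B$ grid boxes is at most*

$$\prod_{j=1}^n\big(e\min\{\kappa_j,M/B\}\big)^{3B}.$$

**Proof:** Write the set as a union of boxes $Q_1,\dots,Q_b$ with $b$ minimal. Each $Q_i$ then has a cell $p_i$ that lies in none of the other boxes. There are at most $\sum_{b\le B}\binom Mb\le(eM/B)^B$ choices for the set of these cells. Fix it, and number its members lexicographically.

Take one of the two directions along axis $j$, and consider the run of cells from $p_i$ to the end of $Q_i$ in that direction. These $b$ runs are disjoint: if two met, one would contain the starting cell of the other. Their lengths are therefore positive integers with sum at most $M_j=\min\{B\kappa_j,M\}$. Since $b\le B\le M_j$, the lengths can be chosen in at most $\binom{M_j}b\le(eM_j/B)^B$ ways.

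The lengths in all $2n$ directions determine the boxes. The count is thus at most $(eM/B)^B\prod_j(eM_j/B)^{2B}$. Finally, $M/B\le\prod_j(M_j/B)$, because all factors are at least $1$, and either one of them equals $M/B$ or their product is $M$. □

For $\gamma\in(0,1)$, define $\kappa_j=\min\{2K_j+1,N\}$, $M=\prod_j\kappa_j$, and

$$\Lambda_1=\sum_{j=1}^n\kappa_j\ln\frac{eN}{\kappa_j}+\min\Big\{M,\;B\sum_{j=1}^n\lambda\big(\min\{\kappa_j,M/B\}\big)\Big\}.$$

Put $\Lambda_1=\infty$ when $\gamma=0$.

**Theorem 4.3** *For $\gamma\in(0,1)$ there is a set $\hat F$ of functions, depending only on $N$, the $\kappa_j$ and $\min\{B,M\}$, with $\ln|\hat F|\le12\Lambda_1$, such that every $f\in F(\mathbf k,B)$ satisfies $\|f-\hat f\|_\infty<1/(2N)$ for some $\hat f\in\hat F$.*

**Proof:** Round every side of every box outward to a multiple of $1/N$, and define $\hat f$ from the two enlarged unions. It does not matter if these intersect. Each of $f_+,f_-$ decreases by an amount in $[0,1/N)$, which gives the stated accuracy.

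In dimension $j$ there are at most $\min\{2K_j,N-1\}=\kappa_j-1$ rounded cutpoints. Extend them to a set of exactly that many interior multiples of $1/N$. The number of such sets is $\binom{N-1}{\kappa_j-1}\le(eN/\kappa_j)^{\kappa_j}$.

These sets define a grid of $M$ cells, in which each enlarged union is a union of at most $\min\{B,M\}$ grid boxes, up to boundaries. Let $\hat F$ contain the functions given by all such grids and all pairs of such unions. Each union has at most $2^M$ possibilities, which suffices if $B>M$. If $B\le M$, we also use Lemma 4.2 and the inequality $\ln(eu)\le2\lambda(u)$ for $u\ge1$. □

### 4.3 Counting the labelings

The next lemma is a form of the fact that cells of a tropical hyperplane arrangement can be counted by their coarse types; see (Develin and Sturmfels 2004) and (Dochtermann, Joswig, and Sanyal 2012). We give a proof that allows ties.

**Lemma 4.4** *Suppose each of $q$ rows has a nonempty set of allowed columns in $\{1,\dots,p\}$, with a real number $c_{iv}$ for each allowed pair $(i,v)$. For $\theta\in\mathbb R^p$, let $\sigma_\theta(i)$ be the first allowed column that minimizes $c_{iv}+\theta_v$. Then there are at most $\exp(3p\,\lambda(q/p))$ maps $\sigma_\theta$. The same holds for maximization.*

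**Proof:** Suppose $\sigma=\sigma_\theta$ and $\sigma'=\sigma_{\theta'}$ use each column equally often. Summing the inequalities

$$c_{i\sigma(i)}+\theta_{\sigma(i)}\le c_{i\sigma'(i)}+\theta_{\sigma'(i)}$$

cancels the $\theta$ terms and gives $\sum_ic_{i\sigma(i)}\le\sum_ic_{i\sigma'(i)}$. The reverse inequality follows from $\theta'$. Equality therefore holds in every row, so $\sigma(i)\le\sigma'(i)$ by the rule for ties. By symmetry, $\sigma=\sigma'$.

A map is thus determined by its column counts. These have at most $\binom{q+p}p\le(e(1+q/p))^p$ possible values. □

Define
$$\Lambda_2=K\lambda(m/n)+D.$$

**Theorem 4.5** *For all $m,\mathbf k,B$, we have $\ln\Pi_{F(\mathbf k,B)}(m)\le27\Lambda_2$.*

**Proof:** Fix a set $W$ of $m$ points. By repeating boxes, assume there are exactly $B$. Name the cutpoints in dimension $j$ by $K_j$ symbols. Fix the label of each box and, for each of its endpoints, the symbol (or $0$ or $1$) that it uses. There are at most $2^Be^{2D}$ ways to do this. Only the values of the cutpoints now vary.

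The distance from $x$ to a box is the maximum of $0$, the quantities $a-x_j$ for its lower cutpoints $a$, and the quantities $x_j-a$ for its upper cutpoints $a$. Over all boxes there are at most $2K+1$ such expressions. Each is a known function of $x$ plus an offset that does not depend on $x$.

Apply Lemma 4.4 with a row for each pair of a point and a box, and a column for each expression. The first maximizing expressions can be selected in at most $\exp(9K\lambda(mB/K))$ ways. Fix one selection.

Apply the lemma again, now with a row for each $x\in W$. The $4K+2$ columns are the pairs of an expression and a label, with the positive labels listed first. A pair is allowed for $x$ if some box with that label selected that expression at $x$. The first minimizing column has label $\operatorname{sgn}f(x)$. Since $K\ge n$, there are at most $\exp(18K\lambda(m/n))$ outcomes.

Finally, $2nB/K\ge1$, so

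$$K\lambda(mB/K)\le K\lambda(m/n)+K\ln(2nB/K)\le K\lambda(m/n)+nB.$$

Multiplying the three counts and using $nB\le D$ completes the proof. □

### 4.4 Counting in the plane

We use the following result of (d'Amore and Franciosa 1992); see (Berman, DasGupta, and Muthukrishnan 2002) for a better constant. *A rectangle tiled by $r$ axis-parallel rectangles can be cut recursively, along horizontal and vertical lines, into at most $4r$ cells, each contained in one tile.*

Call a list of planar sets *simple* if it consists either of quadrants $(-\infty,a_i]\times(-\infty,d_i]$, or of half-strips $(-\infty,a_i]\times[c_i,d_i]$ with $a_1\le a_2\le\cdots$. The *index* of a point is the position of the first set that contains it, or $\infty$ if none does.

**Lemma 4.6** *For any set $W$ of $m$ points in the plane and any $L\ge1$, there is a family of at most $\exp(CL\lambda(m/L))$ partitions of $W$, each with at most $16L$ parts, with the following property. For every simple list of at most $L$ sets, the index is constant on each part of some partition in the family.*

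**Proof:** Enlarge the sets slightly, preserving all indices on $W$, so that no point of $W$ lies on a line through a side. Work in a square whose interior contains $W$ and all the corners.

Up to boundaries, the union of the first $i$ sets is the region to the left of a step function $\varphi_i$ of the second coordinate. Here $\varphi_0$ is the left side of the square. We obtain $\varphi_i$ by raising $\varphi_{i-1}$ to the value $a_i$ on a single, possibly empty, interval. For half-strips the interval is $[c_i,d_i]$. For quadrants it is $\{s\le d_i:\varphi_{i-1}(s)\le a_i\}$, which is an interval because $\varphi_{i-1}$ is nonincreasing.

Each update splits at most two steps and then replaces a run of steps by one new step. The newly covered region is tiled by at most one rectangle for each removed step. At the end, the uncovered region is tiled by one rectangle for each surviving step. This tiles the square with at most $3L+1$ rectangles, and the index is constant on the interior of each.

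Cut this tiling recursively into $s\le16L$ cells, sending a point on a cut to the side with the smaller coordinate. Points of $W$ are interior to tiles, so points in the same cell have the same index. The resulting partition of $W$ is determined by the shape of the cutting tree, the directions of the cuts, and the number of points in each leaf. Indeed, each cut then separates a known number of points with smallest coordinate from the rest. For each $s$, these data have at most $4^s2^s\binom{m+s}s$ values. Summing over $s$ gives the bound. □

Define $\Lambda_3=B\lambda(m/B)$ if $n\le2$, and $\Lambda_3=\infty$ otherwise.

**Theorem 4.7** *If $n\le2$, then $\ln\Pi_{F(B)}(m)\le C\Lambda_3$.*

**Proof:** The case $n=1$ embeds in the case $n=2$, so let $n=2$ and fix a set $W$ of $m$ points. Shrink the negative boxes slightly. This increases $f_-$ by an arbitrarily small amount, so the labels on $W$ are preserved, and it makes the closures of $S_+$ and $S_-$ disjoint.

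Let $E_\pm$ be the union of the boundaries of the boxes with label $\pm$. We claim that $\operatorname{sgn}f(x)=+1$ exactly when $\operatorname{dist}(x,E_+)\le\operatorname{dist}(x,E_-)$. Outside both closures, these distances equal $f_\pm(x)$. If $x\in\overline{S_y}$, a segment from $x$ to $E_{-y}$ meets $E_y$ strictly before its end. The claim follows.

The distance from $x$ to a side of a box is attained either perpendicularly or at a corner. Hence $\operatorname{dist}(x,E_y)$ is the minimum of eight functions, two for each of the four axis directions. For the rightward direction they are

$$\min\{a-x_1:\ \{a\}\times[c,d]\text{ a side},\ x_1\le a,\ c\le x_2\le d\},$$
$$\min\{p_1-x_1:\ p\text{ a corner},\ |p_2-x_2|\le p_1-x_1\},$$

where only boxes with label $y$ are used and $\min\emptyset=\infty$.

Sort the sides by $a$ and the corners by $p_1$. Each minimum is then attained at the first item whose condition $x$ satisfies. The conditions in the first minimum form a simple list of half-strips. Those in the second form a simple list of quadrants in the coordinates $(x_1+x_2,\,x_1-x_2)$.

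Apply Lemma 4.6, with $L=4B$ and the appropriate coordinates, to each of the sixteen functions. On each part of its partition, a function is either infinite or equal to a known signed coordinate plus a constant. Fix the sixteen partitions and specify the infinite parts. There are at most $\exp(C\Lambda_3)$ ways to do so.

Now apply Lemma 4.4 with a row for each point and a column for each of the at most $CB$ finite parts, those of positive label first. A column is allowed for the points of its part. The first minimizing column gives the label, and there are at most $\exp(C\Lambda_3)$ outcomes. □

### 4.5 A generalization error bound

**Theorem 4.8** *Let $P$ be any distribution and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $\gamma\in[0,1)$, all $\mathbf k$ and $B$, and all $f\in F(\mathbf k,B)$:*

$$\mathrm{er}_P(f)\le\mathrm{er}^\gamma_{\mathbf z}(f)+\sqrt{\epsilon\,\mathrm{er}^\gamma_{\mathbf z}(f)}+\epsilon,\tag{3}$$

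*where*

$$\epsilon=\frac Cm\Big(\min\{\Lambda_1,\Lambda_2,\Lambda_3\}+\ln\frac1\delta\Big).$$

**Proof:** We allow failure probability $\delta/3$ for each $\Lambda_i$. Note that each $\Lambda_i$ is at least $\ln2$, and that $u\le v+\sqrt{\epsilon u}$ implies $u\le v+\sqrt{\epsilon v}+\epsilon$.

For $\Lambda_1$, give the cover of Theorem 4.3 the weight

$$w=\frac{2^{-\sum_j\kappa_j-\min\{B,M\}}}{N(N+1)}.$$

These weights sum to at most $1$ over the values of $N$, the $\kappa_j$ and $\min\{B,M\}$. Also $\ln(1/w)\le C\Lambda_1$, since $\kappa\ln(eN/\kappa)\ge\max\{\kappa,\ln(eN)\}$ for $1\le\kappa\le N$.

Apply Theorem 4.1(a), with failure probability $\delta w/(3|\hat F|)$, to each event $A=\{(x,y):y\hat f(x)<1/(2N)\}$. If $\hat f$ approximates $f$, then $A$ contains every example that $f$ misclassifies, and every example in $A$ has $yf(x)<1/N\le\gamma$. This gives (3) with $\Lambda_1$.

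For $\Lambda_2$, apply Theorems 4.1(b) and 4.5 to $F(\mathbf k,B)$ with failure probability $2^{-B-K}\delta/3$. For $\Lambda_3$, apply Theorems 4.1(b) and 4.7 to $F(B)$ with failure probability $2^{-B}\delta/3$. In each case the probabilities sum to at most $\delta/3$, and the extra logarithmic term is at most $C\Lambda_i$. Since $\lambda(2u)\le2\lambda(u)$ and $\mathrm{er}^0_{\mathbf z}\le\mathrm{er}^\gamma_{\mathbf z}$, the result follows. □

We have $\Lambda_1\le3K\ln(24/\gamma)+2D$, and the right side of (3) is at most $2\,\mathrm{er}^\gamma_{\mathbf z}(f)+2\epsilon$. So Theorem 4.8 implies (2), up to the absolute constant in its last term.

**Theorem 4.9** *With probability at least $1-\delta$, inequality (3) holds for all $\gamma\in[0,1)$, all $B$ and all $f\in F(B)$, with $\epsilon=C(\Phi+\ln(1/\delta))/m$.*

**Proof:** Take every $K_j=2B$. For $\gamma>0$, the second term of $\Lambda_1$ is at most $nB\lambda(R)$, because $\kappa_j\le N$ and $M\le N^n$. The first term is at most $5nB$ if $N\le4B+1$. Otherwise it is at most $5nB\ln(N/B)\le5nB\lambda(R)$. Hence $\Lambda_1\le CnB\lambda(R)$. Together with $\Lambda_3$, this settles the case $n\le2$.

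Let $n\ge3$. If $B\le m/n$, then $\Lambda_2\le4nB\lambda(m/n)$, as required. Otherwise $\Phi/m\ge\ln2$ and the statement is trivial. □

## 5 Optimality of the bound

Let $\epsilon^*(F)=\epsilon^*(F,\gamma,m,\delta)$ be the infimum of the numbers $\epsilon\ge0$ with the following property: for every $P$, with probability at least $1-\delta$, every $f\in F$ with $\mathrm{er}^\gamma_{\mathbf z}(f)=0$ has $\mathrm{er}_P(f)\le\epsilon$. The last term of any valid bound of the form (2) or (3) is at least $\epsilon^*$. This is so even if the parameters are fixed in advance, and whatever factor multiplies the sample error.

### 5.1 Errors on unseen points

A *$(d,L)$-system for $F$ at width $\gamma>0$* consists of $d$ disjoint groups of $L$ points, and one further point $x_0$, with the following property. For every set $U$ consisting of at most one point from each group, some $f\in F$ has $f\ge\gamma$ on $U$ and $f\le-\gamma$ on all other points of the system.

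A system remains one at every smaller width. It also gives a system in every higher dimension, on multiplying the boxes by copies of $(0,1)$. The next proof is a coupon-collector argument of the kind used in (Auer and Ortner 2007).

**Lemma 5.1** *If $F$ has a $(d,L)$-system at width $\gamma$, and $\delta\le1/4$, then*

$$\epsilon^*(F)\ge c\min\Big\{1,\frac{d\,\lambda(\min\{L,m/d\})+\ln(1/\delta)}m\Big\}.$$

**Proof:** Let
$$\ell=\max\big\{1,\lfloor\min\{L,\sqrt{m/d}\}\rfloor\big\},\qquad p=\frac{1+\ln\ell}{4\max\{m,d\}}.$$
Then $d\ell p\le1/4$. Put mass $p$ on each of $\ell$ points from every group, put the remaining mass on $x_0$, and label every point $-1$.

Let $V$ count those of the $\ell$ points of a given group that the sample misses. Since $1-p\ge e^{-4p/3}$, its mean satisfies $\mu\ge\ell(e\ell)^{-1/3}>0.7$. Since $1-2p\le(1-p)^2$, we have $\mathbb EV^2\le\mu+\mu^2$. Hence $\Pr(V>0)\ge\mu/(1+\mu)>2/5$.

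The proportion of groups with $V>0$ thus has mean greater than $2/5$, so it is at least $1/5$ with probability greater than $1/4$. On this event, let $U$ contain one missed point from each such group. The corresponding $f$ has $\mathrm{er}^\gamma_{\mathbf z}(f)=0$ and

$$\mathrm{er}_P(f)\ge dp/5\ge c\min\{1,d\,\lambda(\min\{L,m/d\})/m\}.$$

For the other term, put mass $\min\{1/4,\ln(1/\delta)/(2m)\}$ on one point of a group and the rest on $x_0$. The sample misses that point with probability at least $\delta^{2/3}>\delta$, and we take $U$ to be that point. The larger of the two bounds gives the result. □

### 5.2 Constructions in low dimensions

**Lemma 5.2** *(a) There is a $(d,L)$-system at width $1/(12dL)$ whose classifiers use at most $2d+1$ boxes and at most $2d$ cutpoints, all in one dimension.*

*(b) If $F(s)$ has a $(d,L)$-system at width $w$, then $F(Ts)$ has a $(Td,L)$-system at width $w/(4T^{1/n})$.*

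**Proof:** (a) Work in $[0,d(L+1)+1]$, with $x_0=0$. Divide $1,\dots,d(L+1)$ into $d$ blocks, each consisting of a group and one spare point. From each block choose the point $i$ of $U$, or the spare point if there is none, and make $(i-\frac12,i+\frac12)$ positive. Make the remaining open intervals negative. At each point of the system, $f$ has the required sign and $|f|\ge1/4$. Now rescale, noting that $d(L+1)+1\le3dL$.

(b) Let $h=1/(2\lceil T^{1/n}\rceil)$. Place scaled copies of the system in $T$ cubes of side $h$ at mutual distance at least $h$. Each cube contains boxes of both labels, so the other cubes do not affect $f_\pm$ within it. □

The next lemma is a variant of the dyadic rectangle construction of Pach and Tardos (2013). Identify binary strings of a fixed length with integers, so that the set $[\sigma]$ of strings with prefix $\sigma$ is an interval. For $1\le\ell\le b$, a *test* is a rectangle

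$$[\sigma0]\times[\tau0]\subseteq\{0,1\}^\ell\times\{0,1\}^b,\qquad|\sigma|=i-1,\quad|\tau|=b-i,\quad1\le i\le\ell.$$

There are $\ell2^{b-1}$ tests.

**Lemma 5.3** *For every set $U$ of tests there is a map $\alpha:\{0,1\}^b\to\{0,1\}^\ell$ such that the tests containing some pair $(\alpha(\beta),\beta)$ are exactly those in $U$.*

**Proof:** Let $s(\sigma,\tau)$ be $0$ for tests in $U$ and $1$ for the others. Define the bits of $\alpha=\alpha(\beta)$ in turn by

$$\alpha_i=\beta_{b+1-i}\oplus s(\alpha_1\cdots\alpha_{i-1},\,\beta_1\cdots\beta_{b-i}).$$

If $(\alpha,\beta)\in[\sigma0]\times[\tau0]$, then $\alpha_i=\beta_{b+1-i}=0$, so $s(\sigma,\tau)=0$.

Conversely, suppose $s(\sigma,\tau)=0$. Start $\beta$ with $\tau0$ and, for $k=i-1,\dots,1$ in that order, set

$$\beta_{b+1-k}=\sigma_k\oplus s(\sigma_1\cdots\sigma_{k-1},\,\beta_1\cdots\beta_{b-k}).$$

Induction on $k$ gives $\alpha_k=\sigma_k$ for $k<i$, and then $\alpha_i=0$. □

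The usual encoding of a rectangle as a point needs four coordinates. Three suffice here, because the distance to the negative boxes can serve as the fourth.

**Lemma 5.4** *Let $n\ge3$ and $q=2^b\ge2$. Then $F(2q)$ has a $(bq/2,1)$-system at width $1/(8q^3)$.*

**Proof:** Work in $[0,q^3]^3$ and use the tests $I\times J$ with $\ell=b$. They satisfy $|I||J|=q/2$. There are $q-1$ intervals $J$, and each is determined by $\max J$, whose string is $\tau01\cdots1$. Put $t_J=q|I|/2\in[q/2,q^2/4]$, and represent the test by the point

$$x=\big(q\,\mathrm{mid}(I),\ q^2\max J,\ \min J+t_J\big),$$

where $\mathrm{mid}(I)=(\min I+\max I)/2$.

For the moment we allow closed, degenerate boxes. For each $J$, take the negative box

$$[0,q^3]\times\{q^2\max J\}\times\{\min J+2t_J+\tfrac12\}.$$

The point $x$ is at distance $t_J+\frac12$ from this box, and at distance at least $q^2\ge t_J+1$ from the other negative boxes.

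Given $U$, take for each of the $q$ pairs $(\alpha,\beta)$ from Lemma 5.3 the positive box

$$\{q\alpha\}\times[q^2\beta,q^3]\times[0,\beta].$$

Consider the three conditions $\alpha\in I$, $\beta\le\max J$ and $\beta\ge\min J$. The distance from $x$ to this box in the $k$th coordinate is at most $t_J$ if the $k$th condition holds, and at least $t_J+1$ if it fails. Thus $f(x)\ge1/4$ for tests in $U$, and $f(x)\le-1/4$ for the others.

The third coordinate is at most $q-1$ on positive boxes and greater than $q$ on negative boxes. Let $x_0$ be a point of a negative box. Replace each box by the interior of its $\frac18$-neighborhood in the cube. The two unions remain disjoint, and $f$ changes by at most $1/16$. Rescaling completes the proof. □

### 5.3 Constructions in high dimensions

Let $n\ge3$, $r=n-1$ and $g=\lfloor r/2\rfloor$. For $i\le g$, we call coordinates $2i-1$ and $2i$ *pair $i$*.

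A *$(d,L)$-design of height $t$ with $s$ corners* consists of $d$ disjoint groups of $L$ points in $\{0,\dots,t\}^r$ with the following property. For every $U$ consisting of at most one point from each group, there are $s$ *corners* in $\{0,\dots,t\}^r$ such that a point of the design is in $U$ exactly when it is coordinatewise at most some corner. The design is *sparse* if each of its points has at most four nonzero coordinates.

**Lemma 5.5** *(a) For positive integers $L,h_1,\dots,h_g$ and $h=\max_ih_i$, there is a sparse $(\sum_ih_i,L)$-design of height $hL$ with $h$ corners. For each $U$, the corners take at most $h_i$ values in each coordinate of pair $i$.*

*(b) Let $1\le\ell_1,\dots,\ell_g\le b$ be integers with $\ell_1+\dots+\ell_a=b$ for some $a<g$. There is a $(2^{b-1}\sum_{i>a}\ell_i,\,1)$-design with $2^b$ corners, in which all entries in pair $i$ are less than $2^{\ell_i}$. It is sparse if $a=1$.*

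**Proof:** Entries that we do not specify are zero.

(a) In pair $i$, take the points $(v,h_iL+1-v)$ for $1\le v\le h_iL$, and divide them into $h_i$ groups. These points are pairwise incomparable. For $k\le h_i$, pair $i$ of the $k$th corner is the point of $U$ in the $k$th group, or $(0,0)$ if there is none. For $k>h_i$, it repeats pair $i$ of the first corner.

(b) We use the interval encoding of (Pach and Tardos 2013). Encode an interval $I\subseteq\{0,\dots,q-1\}$ as $(\min I,\,q-1-\max I)$, and a value $v$ as $(v,\,q-1-v)$. The first code is coordinatewise at most the second exactly when $v\in I$.

Cut each string $\beta\in\{0,1\}^b$ into consecutive pieces of lengths $\ell_1,\dots,\ell_a$. A set $J=[\tau0]$ is then a product of $a$ intervals, so both $J$ and $\beta$ can be encoded in the first $a$ pairs.

For each $i>a$ and each test $I\times J$ with $\ell=\ell_i$, take the point that encodes $J$ in the first $a$ pairs and $I$ in pair $i$. The code of $I$ is nonzero, so these points are distinct. Given $U$, Lemma 5.3 provides a map $\alpha^{(i)}$ for each $i>a$. For each $\beta$, take the corner that encodes $\beta$ in the first $a$ pairs and $\alpha^{(i)}(\beta)$ in each pair $i>a$. It lies above the point for $I\times J$ in pair $i$ exactly when $(\alpha^{(i)}(\beta),\beta)\in I\times J$. □

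Placing copies of a design in disjoint cubes costs a volume of about $t^n$ for each copy. Part (b) below lets sparse copies interlace, which reduces the exponent of $t$ to a constant. It uses the polynomial argument that shows cyclic polytopes to be neighborly (Gale 1963).

**Lemma 5.6** *Suppose there is a $(d,L)$-design of height $t\ge1$ with $s$ corners.*

*(a) $F(s+1)$ has a $(d,L)$-system at width $1/(16t)$. Its classifiers use one cutpoint in dimension $n$. In dimension $j<n$, they use one cutpoint for each value of the corners' $j$th coordinates that is less than the largest $j$th coordinate of a point of the design.*

*(b) Let $\theta=1$ if $t=1$, and $\theta=n^{81}t^9$ otherwise. If the design is sparse, $32t\le N$ and $T\le(N/64)^n/\theta$, then $F(T(s+1))$ has a $(Td,L)$-system at width $2/N$.*

**Proof:** (a) Work in $[-\frac12,t+\frac12]^n$. Represent a point $w$ by $(w,0)$, and a corner $u$ by the positive box

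$$\prod_{j\le r}(-\tfrac12,u_j+\tfrac12)\times(-\tfrac12,\tfrac14).$$

The negative box is the slab $x_n>\frac14$, and $x_0=(0,\dots,0,\frac12)$. At $(w,0)$ we have $f_-=\frac14$, while $f_+=0$ if $w\in U$ and $f_+\ge\frac12$ otherwise. Also $f(x_0)\le-\frac18$. This gives width $\frac18$ before rescaling. If no point of the design has $w_j>u_j$, the corresponding side can be moved to the boundary of the cube, and it needs no cutpoint.

(b) Let $G$ be the largest multiple of $2t$ not exceeding $N/16$, so that $G\ge N/32$. For $p\in\{0,\dots,t-1\}^r$, each of the nine moments $\sum_jj^kp_j$, $0\le k\le8$, takes at most $n^9t$ values. Hence all nine are constant on some set $A_0$ of at least $t^r/\theta$ such vectors. Put

$$A=A_0+2t\{0,\dots,G/(2t)-1\}^r,$$

so that $|A|\ge(G/2)^r/\theta$.

We claim that $p'+w\notin p+[0,t]^r$ whenever $p,p'\in A$ are distinct and $w$ is a point of the design. If $p$ and $p'$ lie in different translates of $A_0$, some coordinate of $p'+w-p$ is at least $t+1$ or at most $-1$.

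Otherwise, all nine moments of $v=p-p'$ vanish. If the claim failed, we would have $v\le w$, so the set $Z=\{j:v_j>0\}$ would have at most four members. The polynomial $\prod_{i\in Z}(j-i)^2$ in $j$ then has degree at most eight, so

$$\sum_jv_j\prod_{i\in Z}(j-i)^2=0.$$

Every term is nonpositive, so $v_j=0$ for $j\notin Z$. Now $\sum_jv_j=0$ forces $v=0$, a contradiction. This proves the claim.

There are at least $(N/64)^n/\theta$ vectors $(p,z)\in A\times\{0,\dots,G-1\}$. Choose $T$ of them, and translate by each a separate copy of the points and of the positive boxes displayed in (a). Everything lies in $[-\frac12,G-\frac12]^n$. For each value $z$ that is used, add the negative slab $z+\frac14<x_n<z+\frac12$. Put $x_0$ on the upper face of one slab.

Each translated point has $f_-=\frac14$. It is at distance at least $\frac12$ from the positive boxes of every other copy, by the claim if the two copies share $z$, and by the last coordinate otherwise. So the width is again $\frac18$, which becomes $1/(8G)\ge2/N$ after rescaling. □

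### 5.4 Matching lower bounds

Since $\gamma\le2/N$, it suffices to find systems at width $2/N$.

**Theorem 5.7** *For all $n,m\ge1$, $B\ge3$, $\delta\in(0,1/4]$ and $\gamma\in(0,1)$ with $N\ge128B^{1/n}$,*

$$\epsilon^*(F(B))\asymp\min\Big\{1,\frac{\Phi+\ln(1/\delta)}m\Big\}.$$

*The same holds for $\gamma=0$.*

**Proof:** The upper bound is Theorem 4.9. The lower bound for $\gamma=0$ follows from that for small positive $\gamma$, since $\epsilon^*$ is nonincreasing in $\gamma$. So let $\gamma>0$, and put $\rho=N^n/B$. Then $\rho\ge128^n$ and $\rho\ge R\ge128$.

Suppose first that $n\le2$. Let $L=\lfloor N/(96B^{1/n})\rfloor$, so that $L\ge\max\{1,\sqrt R/192\}$. Lemma 5.2(a) with $d=1$, followed by Lemma 5.2(b), gives a $(\lfloor B/3\rfloor,L)$-system for $F(B)$ at width $2/N$. Lemma 5.1 completes this case.

Now let $n\ge3$, and let $R_0$ be a sufficiently large absolute constant. Put $t=1$ if $R<R_0$, and $t=\lfloor R^{1/126}\rfloor$ otherwise. Then $32t\le N$, and Lemma 5.6(b) permits every $T\le B$. This is immediate for $R<R_0$. For $R\ge R_0$, it follows from

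$$n^{81}t^9\le(\ln\rho)^{81}\rho^{1/14}\le\rho^{1/7}\le\rho/64^n.$$

Use Lemma 5.5(a) with all $h_i=1$ and $L=t$, and take $T=\lfloor B/2\rfloor$. We obtain a $(d,t)$-system for $F(B)$ with $nB/12\le d\le nB$. Since $\lambda(t)\ge c\lambda(R)$, Lemma 5.1 gives

$$\epsilon^*\ge c\min\Big\{1,\frac{nB\,\lambda(\min\{m/(nB),R\})+\ln(1/\delta)}m\Big\}.\tag{4}$$

We next show that

$$\epsilon^*\ge c\min\Big\{1,\frac{nB\ln\min\{B,R\}}m\Big\}.\tag{5}$$

If $\min\{B,R\}<R_0$, this follows from (4). Otherwise, let $q=2^b$ be the largest power of two not exceeding $\min\{B/2,t\}$, and let $T=\lfloor B/(2q)\rfloor$. Then $b\ge c\ln\min\{B,R\}$ and $Tq\ge B/4$.

- For $n\ge5$, use Lemma 5.5(b) with $a=1$ and all $\ell_i=b$, followed by Lemma 5.6(b). This gives a $(T(g-1)bq/2,\,1)$-system.
- For $n=3,4$, use Lemmas 5.4 and 5.2(b). This gives a $(Tbq/2,\,1)$-system at width $1/(32q^3B^{1/n})$. That width is at least $2/N$, because $64q^3\le R^{1/4}\le\rho^{1/n}$.

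In both cases at most $B$ boxes are used and there are at least $cnBb$ groups. Lemma 5.1 gives (5).

Finally,
$$\lambda(\min\{m/n,R\})\le\lambda(\min\{m/(nB),R\})+\ln\min\{B,R\},$$
so (4) and (5) together prove the theorem. □

**Corollary 5.8** *For $B\ge3$, the VC dimension of $\{\operatorname{sgn}(f):f\in F(B)\}$ has order $B$ if $n\le2$, and order $nB\ln B$ if $n\ge3$.*

**Proof:** A $(d,L)$-system contains a shattered set of $d$ points. The systems just constructed, with $\gamma$ small, therefore give the lower bounds. The upper bounds follow from Theorems 4.5 and 4.7 on solving $2^m\le\Pi_{F(B)}(m)$. □

The dependence of Theorem 4.8 on the individual cutpoint counts is also optimal, provided the cutpoints define enough cells.

**Theorem 5.9** *Let $B\ge3$, $\delta\in(0,1/4]$ and $\gamma\in(0,1)$. Suppose that $N\ge32\max_jK_j$ and $\prod_j(K_j+2)\ge B^{48}$. Then, for all $m$,*

$$\epsilon^*(F(\mathbf k,B))\asymp\min\Big\{1,\frac{K\lambda(\min\{m/n,N\})+D+\ln(1/\delta)}m\Big\}.$$

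**Proof:** The upper bound follows from Theorem 4.8, using $\Lambda_1$ and $\Lambda_2$. For the lower bound, order the coordinates so that $K_1\ge\dots\ge K_n$.

We first obtain the term $D$. Put

$$b=\lfloor\log_2(B-1)\rfloor,\qquad H=\sum_j\log_2(K_j+2),\qquad\ell_i=\min\{b,\lfloor\log_2(K_{2i}+1)\rfloor\}\quad(i\le g).$$

Then $H\ge48b$. Every term of $H$ is at most $4b$, so $n\ge12$. The terms with $j=2i$ and $j=2i+1$ are at most $4\ell_i$. Hence $\sum_i\ell_i\ge H/8-b$.

Take the least $a$ with $\ell_1+\dots+\ell_a\ge b$. This sum is less than $2b$, so

$$\sum_{i>a}\ell_i\ge H/8-3b\ge H/16.$$

Decrease $\ell_a$ to make the first sum equal to $b$, and apply Lemmas 5.5(b) and 5.6(a). The classifiers use $2^b+1\le B$ boxes, and at most $2^{\ell_i}-1\le K_{2i}$ cutpoints in each coordinate of pair $i$. The width is at least $1/(16K_1)\ge2/N$, and there are at least $BH/64$ groups. By Lemma 5.1,

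$$\epsilon^*\ge c\min\{1,(D+\ln(1/\delta))/m\}.\tag{6}$$

Now let $Y=\min\{m/n,N\}$. If $Y<1024$, then $K\lambda(Y)\le CD$ and (6) suffices. Otherwise put

$$L=\lfloor Y^{1/4}\rfloor,\qquad K_j'=\min\{K_j,B-1,L\},\qquad K'=\sum_jK'_j.$$

If $K_j\le L$, then $K_j\le3K'_j$. If $K_j>L$, then $K_j\lambda(Y)\le8B\ln(K_j+2)$. Therefore

$$K\lambda(Y)\le3K'\lambda(Y)+8D.\tag{7}$$

Let $d_1=\sum_{i\le g}K'_{2i}\ge1$, $d_2=\lfloor K'_1/2\rfloor$ and $d=\max\{d_1,d_2\}$. Then $K'\le K'_1+3d_1\le6d$.

The class $F(\mathbf k,B)$ has a $(d,L)$-system at width $1/(16L^2)\ge2/N$. If $d=d_1$, it is given by Lemmas 5.5(a) and 5.6(a) with $h_i=K'_{2i}$. If $d=d_2$, it is given by Lemma 5.2(a). Since $d\le nL$, we have $m/d\ge L$, so Lemma 5.1 yields $\epsilon^*\ge c\min\{1,K'\lambda(Y)/m\}$. Combining this with (6) and (7) completes the proof. □

## 6 Conclusions and further work

We have strengthened the bound of Anthony and Ratsaby, and determined the order of the best uniform error bound for $B$ boxes, jointly in the dimension, the width, the sample size and the confidence. The behavior changes between two and three dimensions. In every dimension, the width matters only through $R=\min\{N,N^n/B\}$.

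Some questions remain. We have not optimized the constants, so (2) may be numerically smaller for moderate parameters. When $B>(N/128)^n\ge3$, the inequality $\Lambda_1\le2N^n$ and monotonicity in $B$ show that $\epsilon^*(F(B))$ has order $\min\{1,(N^n+\ln(1/\delta))/m\}$, but only with constants depending on $n$. Theorem 5.9 leaves open the case of very few cutpoints relative to $B$. Finally, our lower bounds concern guarantees that hold for all classifiers of a given width, and a particular way of choosing the boxes might do better.
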